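\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Smoothed and Average-case Approximation Ratios with Unit-sum Valuations: Matching Bounds for One-sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-sided matching with $n$ agents, random priority has worst-case approximation ratio $\Theta(\sqrt n)$ for both unit-range and unit-sum valuations. For unit-range valuations, Deng, Gao and Zhang showed that Gaussian noise of size $\sigma\le1$ reduces the ratio to $O(1/\sigma)$. They asked for lower bounds, and for an analysis of \emph{unit-sum} valuations.

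We determine the unit-sum smoothed ratio up to constant factors, for all large $n$ and all $\sigma>0$. The Gaussian noise is conditioned to preserve the normalization and is scaled by the maximum or the Euclidean norm of the input. For the maximum norm and $n^{-1/2}\le\sigma\le(\ln n)^{-1/2}$, random priority has ratio $\Theta(1/(\sigma\sqrt{\ln n}))$. For the Euclidean norm and $\sigma\ge n^{-7/8}$, it has ratio $\Theta(1+(\sigma^2n\ln n)^{-2/3})$. At every noise level the lower bound holds for all truthful mechanisms and all ordinal mechanisms. When the valuations are independent and uniform on the simplex, we show that the average-case ratio of random priority is $1+\Theta(1/\ln n)$, and that no truthful or ordinal mechanism achieves $1+o(1/\ln n)$.
\end{abstract}

\section{Introduction}

The one-sided matching problem asks for an assignment of $n$ items to $n$ self-interested agents without the use of money. Its best known truthful mechanism is \emph{random priority}, in which the agents choose items one at a time in a random order. To measure social welfare one must first put the agents' values on a common scale, and two conventions are standard. A \emph{unit-range} valuation has maximum $1$ and minimum $0$. A \emph{unit-sum} valuation has nonnegative entries that add up to $1$. In the worst case the choice does not affect the order of the answer: random priority has approximation ratio $\Theta(\sqrt n)$, and no truthful or ordinal mechanism is asymptotically better \citep{FFZ}.

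Deng, Gao and Zhang \citep{DGZ} examined whether this loss survives noise. They defined the \emph{smoothed approximation ratio}, in which an adversarial profile is perturbed by Gaussian noise of relative size $\sigma$, restricted so that the result is again a valid profile. For unit-range valuations they bounded the smoothed ratio of random priority by $O(1+1/\sigma)$, and its \emph{average-case ratio} on uniform values by $1+e$ for large $n$. Their open problems include matching lower bounds and the unit-sum setting.

The change of normalization matters here. Their proof uses the fact that noise raises the sum of the values, so that even a random assignment has high welfare. With unit-sum valuations a random assignment has welfare exactly $1$, with or without noise. Any gain has to come from the way noise moves value between items. We therefore ask:

\vspace{3mm}
\emph{With unit-sum valuations, how much noise is needed before a truthful mechanism can beat the worst-case bound, and how fast does the ratio then fall? Can a mechanism designed for noisy inputs do asymptotically better than random priority?}
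\vspace{2mm}

\subsection{Our contribution}

We answer these questions in the perturbation model of \citep{DGZ}, with the unit-sum constraint in place of the unit-range constraint. In that model the noise has standard deviation $\sigma\|A\|$, where $A$ is the unperturbed profile. The following hold for all large $n$.

\begin{itemize}
\item For the maximum norm and every $\sigma>0$, the smoothed ratio of random priority is $\Theta(\Phi_\infty)$, where
\[
\Phi_\infty=1+\min\left\{\sqrt n,\ \frac{n^{1/4}}{\sqrt{\sigma\ln n}},\ \frac1{\sigma\sqrt{\ln n}}\right\}.
\]
\item For the Euclidean norm and every $\sigma>0$, it is $\Theta(\Phi_2)$, where
\[
\Phi_2=1+\min\left\{\sqrt{\frac{n}{1+\min\{1,n\sigma\}\ln n}},\ \frac1{(\sigma^2n\ln n)^{2/3}}\right\}.
\]
\item For independent valuations that are uniform on the simplex, the average-case ratio of random priority is $1+\Theta(1/\ln n)$.
\item All three lower bounds hold for every truthful mechanism and for every ordinal mechanism, even if the mechanism knows $\sigma$.
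\end{itemize}

\noindent
The bound $O(1+1/\sigma)$ thus remains true for unit-sum valuations. Under the maximum norm, for $n^{-1/2}\le\sigma\le(\ln n)^{-1/2}$, it can be improved by a factor of order $\sqrt{\ln n}$ and no further. A ratio bounded independently of $n$ is attainable exactly when $\sigma=\Omega(1/\sqrt{\ln n})$ for the maximum norm, and exactly when $\sigma=\Omega(1/\sqrt{n\ln n})$ for the Euclidean norm.

The intuition is as follows. Noise of standard deviation $s$ gives some value to items that had none, and the large entries of the row must pay for it. An isolated peak in an otherwise flat row survives only if its height is at least of order $ns^2$. Under the maximum norm this allows peaks of height $h\approx1/(n\sigma^2)$. The fluctuations of the small entries give random priority welfare of order $\ln n$. Hiding each peak among agents who want the same item less strongly then forces a ratio of order $\sqrt{nh/\ln n}$.

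\subsection{Related work}

One-sided matching with cardinal utilities goes back to Hylland and Zeckhauser \citep{HZ}. The worst-case bounds are due to Filos-Ratsikas, Frederiksen and Zhang \citep{FFZ}. Adamczyk, Sankowski and Zhang \citep{ASZ} independently showed that, for values in $[0,1]$, the welfare of random priority is at least the square of the optimum divided by $en$. Our Lemma~\ref{lem:rp} is a version of these estimates. The lower bounds of both papers let an agent with a low value imitate an agent with a high value, and \citep{ASZ} arranges the agents in groups that compete for one item each. We use both ideas. The additional work is to make the construction survive a perturbation that shifts the entries and whose size depends on the instance.

Smoothed analysis was introduced by Spielman and Teng \citep{ST}. The work closest to ours is \citep{DGZ}, together with its journal version \citep{DGZj}. Gao and Zhang \citep{GZ} proved an asymptotic average-case bound of $1/\mu$ for unit-range values that are i.i.d.\ with mean $\mu$. Caragiannis, Gkatzelis and Homrighausen \citep{CGH} study the ratio of expectations over a class of distributions that contains all exchangeable ones, and show that $e/(e-1)$ is the optimal guarantee of an ordinal mechanism over that class. Their lower bound uses sparse Bernoulli values and concerns ordinal mechanisms only. Smoothed analysis of revenue in auctions appears in \citep{PSW}. We know of no earlier smoothed analysis of unit-sum matching.

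\section{Preliminaries}

There are $n$ agents and $n$ items. A valuation is a point of the simplex $\Delta=\{x\in\mathbb R_{\ge0}^n:\sum_jx_j=1\}$. A profile is a matrix $A=[a_{ij}]$ whose rows $a_i$ lie in $\Delta$. A mechanism $\M$ is a measurable map from profiles to doubly stochastic matrices $[x_{ij}]$, which we also view as lotteries over matchings. Its social welfare is $SW_\M(A)=\sum_{i,j}a_{ij}x_{ij}$, and $SW_\OPT(A)$ is the largest value of a matching.

A mechanism is \emph{truthful} if no agent can raise her expected value by a false report, whatever the others report. It is \emph{ordinal} if, on profiles without ties, its output depends only on the agents' rankings. An ordinal mechanism need not be truthful. Random priority ($\RP$) orders the agents uniformly at random and gives each in turn her best remaining item.

Throughout, $n$ exceeds a large absolute constant, $L=\ln n$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$.

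\subsection{Smoothed and average-case approximation ratios}

For $a\in\Delta$ and $s>0$, let $P(a,s)$ be the distribution on $\Delta$ with density proportional to $\exp(-|x-a|^2/2s^2)$, where $|\cdot|$ is Euclidean length. This is Gaussian noise restricted to valid valuations, the unit-sum form of the property-preserving perturbation of \citep{DGZ}. Write $B\sim P(A,s)$ if the rows of $B$ are independent and row $i$ has law $P(a_i,s)$. Let $\|A\|_\infty=\max_{i,j}a_{ij}$ and $\|A\|_2=(\sum_{i,j}a_{ij}^2)^{1/2}$. For $p\in\{2,\infty\}$, the \emph{smoothed approximation ratio} is
\[
r_p(\M)=\sup_A\ \mathop{\E}_{B\sim P(A,\sigma\|A\|_p)}\left[\frac{SW_\OPT(B)}{SW_\M(B)}\right].
\]
The \emph{average-case approximation ratio} $r_{\mathrm{average}}(\M)$ is the expectation of the same quotient when the rows of $B$ are independent and uniform on $\Delta$.

\subsection{Known tools}

The first lemma follows the counting argument of \citep{FFZ}; see also \citep{ASZ}.

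\begin{lemma}\label{lem:rp}
Every profile $B$ has $SW_\RP(B)\ge1$. If a partial matching has value $W$ and each of its entries is at most $H$, then
\[
\frac{W}{SW_\RP(B)}\le2\sqrt{\frac{nH}{SW_\RP(B)}}.
\]
\end{lemma}

\begin{proof}
An agent in position $t$ receives at least her $t$-th largest value, so her expected value is at least $1/n$. After $t$ choices, the edges of the partial matching that still have both endpoints have total value at least $W-2tH$. The next agent therefore receives at least $(W-2tH)_+/n$ in expectation. Summing over $t\ge0$ gives $SW_\RP(B)\ge W^2/(4nH)$.
\end{proof}

In particular, the ratio of random priority never exceeds $2\sqrt n$. In upper bounds we may thus discard events of probability $O(n^{-3})$.

The second lemma removes the conditioning on a sum, in the same way as Poisson approximation does for balls and bins \citep{MU}. An event is \emph{monotone} if its indicator is nondecreasing in all coordinates or nonincreasing in all coordinates.

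\begin{lemma}\label{lem:transfer}
Let $Y_1,\dots,Y_n$ be independent, with positive log-concave densities on $[0,\infty)$, and suppose that $S=\sum_jY_j$ has mean $1$. Let $X$ have the law of $Y$ given $S=1$. Then $\Pr[X\in F]\le e\Pr[Y\in F]$ for every monotone event $F$.
\end{lemma}

\begin{proof}
Efron's theorem \citep{Efron} (see also \citep[Theorem 3.3]{SW}) states that, for independent log-concave variables and increasing $F$, the probability $\Pr[Y\in F\mid S=t]$ is nondecreasing in $t$. The sum $S$ is log-concave, and a log-concave variable lies on each side of its mean with probability at least $1/e$ \citep[Lemma 5.4]{LV}. Integrate over $t\ge1$ if $F$ is increasing, and over $t\le1$ if it is decreasing.
\end{proof}

The third lemma is used only in the average-case analysis.

\begin{lemma}\label{lem:bl}
Let $g$ be a Lipschitz function of independent $\mathrm{Exp}(1)$ variables, each conditioned to lie in $[0,t]$. Suppose that $|\partial_kg|\le1$ for all $k$ and $\sum_k(\partial_kg)^2\le m$, almost everywhere. Then $\E\exp(\pm\frac34(g-\E g))\le e^{9m/2}$.
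\end{lemma}

\begin{proof}
Bobkov and Ledoux \citep{BL} proved that the density $\frac12e^{-|u|}$ satisfies $\mathrm{Ent}(e^f)\le\frac2{1-\kappa}\E[f'^2e^f]$ for Lipschitz $f$ with $|f'|\le\kappa<1$. Here $\mathrm{Ent}(Z)=\E[Z\ln Z]-\E Z\ln\E Z$. Our variables are images of this distribution under the $1$-Lipschitz map $u\mapsto-\ln(e^{-t}+(1-e^{-t})e^{-|u|})$. By tensorization of entropy, $\mathrm{Ent}(e^{\lambda g})\le8\lambda^2m\,\E e^{\lambda g}$ for $0<\lambda\le3/4$. Equivalently, $\lambda^{-1}\ln\E e^{\lambda g}$ has derivative at most $8m$. Integrate from $0$ to $3/4$, and repeat the argument for $-g$.
\end{proof}

\section{Smoothed Analysis}

This section proves the following theorem, with $\Phi_2$ and $\Phi_\infty$ as defined in the Introduction.

\begin{theorem}\label{thm:smoothed}
There are absolute constants $c,C,n_0>0$ such that the following holds for unit-sum valuations, all $n\ge n_0$, all $\sigma>0$ and $p\in\{2,\infty\}$. Every truthful mechanism and every ordinal mechanism $\M$ has $r_p(\M)\ge c\,\Phi_p$. Random priority has $r_p(\RP)\le C\,\Phi_p$.
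\end{theorem}

We first describe a perturbed row. We then prove the lower bound and the upper bound, each by a division into cases. Given $s$, we always write
\[
b=ns^2,\qquad\eta=4s\sqrt L.
\]

\subsection{The structure of a perturbed row}

Let $Y(\mu)$ be an $\mathrm N(\mu,s^2)$ variable conditioned to be nonnegative. It is stochastically increasing in $\mu$. Its mean $m(\mu)$ increases continuously from $0$ to $\infty$ and exceeds $\mu_+$.

Integration by parts gives $\E[Y(\mu)^2]=s^2+\mu m(\mu)$, and shows that the density at $0$ is $(m(\mu)-\mu)/s^2$. Given $Y(\mu)>y$, the excess over $y$ has the law of $Y(\mu-y)$. Hence
\[
m(\mu)^2\le\E[Y(\mu)^2]=2\int_0^\infty m(\mu-y)\Pr[Y(\mu)>y]\,dy\le2m(\mu)^2 .
\]
These two inequalities give, respectively,
\begin{equation}\label{eq:mean}
m(\mu)-\mu_+\le\min\{s,\ s^2/|\mu|\},\qquad s^2\le2m(\mu)^2-\mu m(\mu).
\end{equation}
The hazard rate of $Y(\mu)$ at $y$ is the density of $Y(\mu-y)$ at $0$, so it lies between $(y-\mu)_+/s^2$ and $((y-\mu)_++s)/s^2$. Integrating it, and using the usual Gaussian bound for the lower tail, we obtain for $y,\theta>0$
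\begin{equation}\label{eq:tails}
\begin{gathered}
\Pr[|Y(\mu)-\mu_+|>y]\le2e^{-y^2/2s^2},\\
e^{-((\theta+s)y+y^2/2)/s^2}\le\Pr[Y(-\theta)>y]\le e^{-\theta y/s^2}.
\end{gathered}
\end{equation}

For $a\in\Delta$ there is a unique $\theta>0$ with $\sum_jm(a_j-\theta)=1$. We call it the \emph{shift} of $a$. It depends continuously on $a$. Take independent variables $Y_j$ with the laws of $Y(a_j-\theta)$. On $\Delta$ their joint density is proportional to $\exp(-|y-a|^2/2s^2)$. So Lemma~\ref{lem:transfer} applies to $X\sim P(a,s)$ and these $Y_j$.

\begin{lemma}\label{lem:shift}
If $|a|^2\le q$, then $b-2/n\le\theta\le4(b+\sqrt{bq})$. If $a$ has at most two nonzero entries, then also $\theta\ge\sqrt b/3$.
\end{lemma}

\begin{proof}
Since $m(-\theta)\le1/n$, the second part of \eqref{eq:mean} gives $s^2\le2/n^2+\theta/n$. This is the first bound. For the others we use the identity
\begin{equation}\label{eq:balance}
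\sum_j\min\{a_j,\theta\}=\sum_j\big(m(a_j-\theta)-(a_j-\theta)_+\big).
\end{equation}

As $q\ge1/n$, we have $s\le\sqrt{bq}$, so for the upper bound we may assume $\theta>4s$. By \eqref{eq:mean}, a term on the right of \eqref{eq:balance} is at most $s\le\frac12\min\{a_j,\theta\}$ if $a_j\ge\theta/2$, and at most $2s^2/\theta$ otherwise. Therefore
\[
\frac{4b}\theta\ge\sum_j\min\{a_j,\theta\}\ge\sum_ja_j\frac\theta{a_j+\theta}\ge\frac\theta{q+\theta},
\]
where the last step is Jensen's inequality with weights $a_j$. It follows that $\theta\le4b+2\sqrt{bq}$.

If $a$ has at most two nonzero entries, \eqref{eq:balance} gives $m(-\theta)\le2\theta/(n-2)\le4\theta/n$. Then \eqref{eq:mean} gives $s^2\le32\theta^2/n^2+4\theta^2/n\le9\theta^2/n$.
\end{proof}

Call a perturbed row $X\sim P(a,s)$ \emph{typical} if, for every $j$,
\begin{equation}\label{eq:typical}
|X_j-(a_j-\theta)_+|\le\eta,\qquad\text{and}\qquad X_j\le\frac{5Ls^2}{\theta-a_j}\ \text{ whenever }a_j<\theta.
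\end{equation}
A violation of one of these bounds in a given direction is a monotone event. By Lemma~\ref{lem:transfer} and \eqref{eq:tails}, a row is typical with probability $1-O(n^{-4})$. A profile is typical if all of its rows are, which has probability $1-O(n^{-3})$.

\subsection{The lower bound}

We use rows of two shapes. Each row puts a \emph{height} $x$ on one item $j<n$, its \emph{own item}.
\begin{itemize}
\item A \emph{flat} row has $x\in[1/n,1]$ and divides $1-x$ equally among the other items. All of those are its \emph{background items}. For this shape set $\beta=10L$.
\item A \emph{peaked} row has $x\in[0,1]$ and puts $1-x$ on item $n$. The other $n-2$ items are its background items. For this shape set $\beta=1+15L\sqrt b$.
\end{itemize}
In a typical perturbed row, every background value is at most $\beta/n$. For a peaked row this follows from \eqref{eq:typical} and $\theta\ge\sqrt b/3$. For a flat row with $b\ge6/n$, it follows from \eqref{eq:typical} and $\theta-1/n\ge b/2$. For a flat row with $b<6/n$, a background value is at most $1/n+\eta\le10L/n$.

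Fix $s$ and a shape, and let $\theta(x)$ be the shift of a row of height $x$. Suppose that $h\in(0,1/4]$ and an integer $R\ge2$ satisfy
\begin{equation}\label{eq:cond}
R\le\min\left\{\frac h{16s\sqrt L},\ \sqrt{\frac{nh}{8\beta}}\right\},\qquad\theta(h)\le\frac h2 .
\end{equation}
The first condition implies $h>1/n$, so $\theta(h)$ is defined. Put
\[
H=h-\theta(h),\qquad\lambda=H/R,\qquad k=\lceil R\beta/H\rceil .
\]
Since $h/2\le H\le h$, we have
\begin{equation}\label{eq:params}
\eta\le\lambda/2,\qquad\lambda\ge8\beta/n,\qquad k\lambda\le2\beta,\qquad k\le4R\beta/h,\qquad kR\le n/2 .
\end{equation}
The continuous function $x-\theta(x)$ is below $\lambda$ at $x=1/n$ and equals $H$ at $x=h$. So there is $x_0\in(1/n,h)$ with $x_0-\theta(x_0)=\lambda$.

\medskip
{\bf The instances.} All rows have the chosen shape. There are $k$ groups of $R$ agents, and the agents of group $j$ have own item $j$. Of these $kR$ agents, exactly $k$ are \emph{keen} and have height $h$. The rest are \emph{decoys} and have height $x_0$. The other $n-kR\ge n/2$ agents are \emph{padding}. They have own item $n-1$ and a common height, which we will use to adjust the norm. Neither norm of the profile depends on which $k$ agents are keen.

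\begin{lemma}\label{lem:decoy}
Assume \eqref{eq:cond} and fix any padding height. For every truthful or ordinal mechanism $\M$, some choice of the keen agents gives a profile $A$ with
\[
\mathop{\E}_{B\sim P(A,s)}\left[\frac{SW_\OPT(B)}{SW_\M(B)}\right]\ge cR .
\]
\end{lemma}

\begin{proof}
For $m\in\{k-1,k\}$, let $\mathcal E_m$ be the experiment that makes a uniformly random set of $m$ group members keen, makes the other group members decoys, and perturbs all rows with the same parameter $s$.

In a typical profile, a keen agent values her own item in $[H/2,3H/2]$, and a decoy values hers in $[\lambda/2,3\lambda/2]$. Take any matching in such a profile, and leave out the keen agents who receive their own items. What remains has value at most
\begin{equation}\label{eq:rest}
2+\beta+\tfrac32k\lambda\le6\beta .
\end{equation}
The three terms account for items $n-1$ and $n$, for background items, and for the own items of decoys. Atypical profiles add only $O(n^{-2})$ to the expected welfare.

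Let $\pi$ be the probability in $\mathcal E_k$ that a uniformly chosen keen agent receives her own item. We claim that in $\mathcal E_{k-1}$ a uniformly chosen decoy $i$ has expected value at least $\pi\lambda/3-1/n$. Replace her report by an independently perturbed keen row with the same own item. The reports are now distributed as in $\mathcal E_k$, and $i$ is a uniformly chosen keen agent. So she receives her own item with probability $\pi$.

Suppose that $\M$ is truthful. Given $i$, her true row is independent of the new reports, and her expected value for her own item is at least $\lambda/3$. The deviation thus earns at least $\pi\lambda/3$, and so does telling the truth.

Suppose that $\M$ is ordinal. By \eqref{eq:params}, a typical keen or decoy row ranks its own item above all background items. In the peaked shape it ranks item $n$ first. Indeed, its height and its shift are at most $1/4$ and $\eta\le1/16$, so item $n$ has value at least $7/16>3H/2$. By symmetry, the background items of a row conditioned on being typical are in uniformly random order. The rankings of the true row and of the replacement therefore have laws within total variation distance $O(n^{-4})$. Hence, without deviating, $i$ has a typical row and receives her own item with probability at least $\pi-O(n^{-4})$. This proves the claim.

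There are at least $kR/2$ decoys in $\mathcal E_{k-1}$, and by \eqref{eq:rest} their total expected value is at most $7\beta$. The claim gives $\frac{kR}2\cdot\frac{\pi\lambda}3\le8\beta$, that is, $\pi kH\le48\beta$. Consequently, in $\mathcal E_k$,
\[
\E[SW_\M(B)]\le7\beta+\tfrac32H\pi k\le79\beta .
\]

In $\mathcal E_k$, a given group has no keen agent with probability at most $(1-1/k)^k\le1/e$. By Markov's inequality and $4/(3e)<1/2$, with probability at least $1/2$ the profile is typical and at least $k/4$ groups contain a keen agent. In that case $SW_\OPT(B)\ge kH/8\ge R\beta/8$. Also $SW_\M(B)\le316\beta$ with probability at least $3/4$. So the ratio is $\Omega(R)$ with probability at least $1/4$. Averaging over the keen set completes the proof.
\end{proof}

{\bf Proof of the lower bound in Theorem~\ref{thm:smoothed}.}
Let $\gamma=1/64$ and $R=\lfloor c_1(\Phi_p-1)\rfloor$, where $c_1$ is a sufficiently small absolute constant. Every ratio is at least $1$, so we may assume $R\ge2$. By Lemma~\ref{lem:decoy}, it suffices to choose the parameters so that $s=\sigma\|A\|_p$, both terms of the minimum in \eqref{eq:cond} are $\Omega(\Phi_p-1)$, and $\theta(h)\le h/2$. When $h=1/4$, the last condition follows from $\sqrt b\le\gamma$, because Lemma~\ref{lem:shift} then gives $\theta\le8\sqrt b\le1/8$.

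\medskip
{\bf Case 1:} $p=\infty$ and $\sigma\le\gamma/\sqrt n$.

Use peaked rows, $h=1/4$ and $s=\sigma$. With padding height $0$ we have $\|A\|_\infty=1$. Here $\sqrt b=\sigma\sqrt n\le\gamma$. The two terms in \eqref{eq:cond} have orders $1/(\sigma\sqrt L)$ and $\sqrt{n/(1+L\sigma\sqrt n)}$, and both are $\Omega(\Phi_\infty-1)$.

\medskip
{\bf Case 2:} $p=\infty$ and $\sigma>\gamma/\sqrt n$.

Use flat rows, $h=\gamma^2/(4n\sigma^2)\le1/4$ and $s=\sigma h$. Both terms in \eqref{eq:cond} have order $1/(\sigma\sqrt L)$. Since $b=\gamma^2h/4$, Lemma~\ref{lem:shift} with $q=h$ gives $\theta(h)\le(\gamma^2+2\gamma)h\le h/2$. With padding height $1/n$ we have $\|A\|_\infty=h$.

\medskip
{\bf Case 3:} $p=2$ and $\sigma\le\gamma/n$.

Use peaked rows, $h=1/4$ and $s=\sigma\sqrt{3n/4}$. Then $\sqrt b\le n\sigma\le\gamma$. The two terms in \eqref{eq:cond} have orders $\sqrt{n/(Ln^2\sigma^2)}$ and $\sqrt{n/(1+Ln\sigma)}$, and both are $\Omega(\Phi_2-1)$. The squared length of a peaked row ranges over $[1/2,1]$, and at least half of the rows are padding. So some padding height gives $\|A\|_2^2=3n/4$.

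\medskip
{\bf Case 4:} $p=2$ and $\sigma>\gamma/n$.

Use flat rows, $h=1/4$ and $s=\sigma\sqrt{480RL}$. Since $R\le c_1(\sigma^2nL)^{-2/3}$, for small $c_1$ we have
\[
b=480R\sigma^2nL\le\gamma^2/\sqrt R .
\]
In particular $\sqrt b\le\gamma$ and $s\le n^{-1/2}$. Both terms in \eqref{eq:cond} are then $\Omega(\sqrt{n/L})$, while $\Phi_2-1\le\sqrt{n/(\gamma L)}$.

It remains to arrange that $\|A\|_2^2=480RL$. A flat row of height $x$ has squared length at most $x^2+1/n$. By Lemma~\ref{lem:shift},
\[
x_0=\lambda+\theta(x_0)\le\lambda+4b+4\sqrt b\,x_0+4s .
\]
As $4\sqrt b\le1/2$ and $4s\le\lambda/2$, this gives $x_0\le3\lambda+8b\le1/\sqrt R$. With padding height $1/n$, \eqref{eq:params} now yields
\[
\|A\|_2^2\le1+kh^2+kRx_0^2\le3k\le480RL .
\]
With padding height $1$ we have $\|A\|_2^2\ge n/2\ge480RL$, because $R\le\sqrt n$. Some intermediate height gives equality. \qed

\subsection{The upper bound}

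We first bound the welfare that random priority obtains from the noise alone.

\begin{lemma}\label{lem:base}
Suppose that at least half of the rows of $A$ satisfy $|a_i|^2\le q$, and let $B\sim P(A,s)$. With probability $1-O(n^{-3})$,
\[
SW_\RP(B)\ge c\left(1+\min\big\{L,\ L\sqrt{b/q},\ ns\sqrt L\big\}\right).
\]
\end{lemma}

\begin{proof}
Let $y$ be the displayed minimum divided by $40n$, and consider a row with $|a_i|^2\le q$. By Lemma~\ref{lem:shift}, $\theta+s\le5(b+\sqrt{bq})$, and so $((\theta+s)y+y^2/2)/s^2\le L/2$. By \eqref{eq:tails}, each of the independent variables $Y_j$ of this row exceeds $y$ with probability at least $n^{-1/2}$. Lemma~\ref{lem:transfer} then gives, for any fixed set $T$ of at least $n/2$ items,
\[
\Pr\Big[\max_{j\in T}B_{ij}\le y\Big]\le e^{1-\sqrt n/2}.
\]

Say that a run of random priority fails if one of these agents is in the first $\lceil n/2\rceil$ positions and receives value at most $y$. The set available to an agent is independent of her own row, so failure has probability at most $ne^{1-\sqrt n/2}$. By Markov's inequality, with probability $1-O(n^{-3})$ the conditional probability of failure given $B$ is at most $1/4$. For such $B$, each of these agents receives more than $y$ with probability at least $1/4$, so $SW_\RP(B)\ge ny/8$. Finally, $SW_\RP(B)\ge1$.
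\end{proof}

Call $B$ \emph{good} if it is typical and satisfies the conclusion of Lemma~\ref{lem:base}. It suffices to consider good profiles. We write $\theta_i$ for the shift of $a_i$.

\medskip
{\bf Proof of the upper bound in Theorem~\ref{thm:smoothed} for $p=\infty$.}
Let $h=\|A\|_\infty\in[1/n,1]$. Then $s=\sigma h$, and we can take $q=h$. Put $\rho=\sqrt{b/h}=\sigma\sqrt{nh}$ and $\tau=\sigma\sqrt L$.

\medskip
{\bf Case 1:} $\rho\ge4$.

Here $b\ge16h\ge16/n$, so $\theta_i-a_{ij}\ge b/2$ for all $i$ and $j$. By \eqref{eq:typical}, every entry of $B$ is at most $\min\{\eta,10L/n\}$. Hence $SW_\OPT(B)\lesssim\min\{ns\sqrt L,L\}\lesssim SW_\RP(B)$.

\medskip
{\bf Case 2:} $\rho<4$.

Every entry of $B$ is at most $h+\eta\le4h(1+\tau)$, and $SW_\RP(B)\ge c\min\{L\rho,nh\tau\}$. By Lemma~\ref{lem:rp},
\[
\left(\frac{SW_\OPT(B)}{SW_\RP(B)}\right)^2\lesssim\frac{nh(1+\tau)}{\min\{L\rho,nh\tau\}}\le(1+\tau)\left(\frac\rho{\tau^2}+\frac1\tau\right).
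\]
For $\tau\ge1$ this is $O(1)$. For $\tau<1$, both $\rho/4$ and $\tau$ are at most $\min\{1,\sigma\sqrt n\}$, so it is at most a constant times
\[
\frac{\min\{1,\sigma\sqrt n\}}{\tau^2}=\min\left\{\frac1{\sigma^2L},\ \frac{\sqrt n}{\sigma L}\right\}.
\]
Together with the worst-case bound $2\sqrt n$, this gives $r_\infty(\RP)\lesssim\Phi_\infty$. \qed

\medskip
The Euclidean norm needs a further argument, since a few very high peaks can survive the noise. We show that an item is heavily contested only if its column contributes substantially to the norm. We then show that random priority collects much of the value of lightly contested items.

\begin{lemma}\label{lem:choice}
Suppose $b\ge4/n$ and $X\sim P(a,s)$. For every set $T$ of at least $n/2$ items and every $j\in T$,
\[
\Pr\Big[X_j=\max_{l\in T}X_l\Big]\le C_0\left(\frac1n+\frac{a_j^2}{b^2}\right),
\]
where $C_0\ge64$ is an absolute constant.
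\end{lemma}

\begin{proof}
Let $\delta=a_j/b$. We may assume $\delta\le1/8$. Since $\theta\ge b/2$, we have $\theta-a_j\ge b/4$. So $\Pr[X_j>4L/n]\le e/n$ by \eqref{eq:tails} and Lemma~\ref{lem:transfer}.

Let $F$ be the set of $x\in\Delta$ for which $x_j$ is the strict maximum over $T$ and $x_j\le4L/n$. Take $x\in F$ and $l\in T$. Exchanging coordinates $j$ and $l$ divides the density by
\[
\exp\big((a_j-a_l)(x_j-x_l)/s^2\big)\le\exp(a_jx_j/s^2)\le n^{4\delta}.
\]
The $|T|$ images of $F$ under these exchanges are disjoint, so $\Pr[X\in F]\le2n^{4\delta-1}$. This is at most $2e^4/n$ if $\delta\le1/L$, and at most $2n^{-1/2}\le2\delta^2$ otherwise.
\end{proof}

Put $\pi_{uj}=C_0(1/n+a_{uj}^2/b^2)$ and $N_j=\sum_u\pi_{uj}\ge64$. Since the smoothed ratio is the expectation of a quotient, we need to bound the expected \emph{reciprocal} of the welfare.

\begin{lemma}\label{lem:recip}
Suppose $b\ge4/n$. Fix a nonempty partial matching $\{(i_j,j):j\in J\}$ and weights $w_j\in(0,1]$, and let $G=\sum_{j\in J}w_j/N_j$. Run random priority on $B\sim P(A,s)$. Let $V$ be the total weight of those $j\in J$ that are still available at the turn of $i_j$. Then $\E[1/(1+V)]\lesssim1/G$.
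\end{lemma}

\begin{proof}
We may assume $G\ge16$. Generate the order from independent arrival times $\alpha_u$ that are uniform on $[0,1]$. For $\varepsilon\in(0,1]$, let
\[
t_j=\varepsilon/N_j\le1/4,\qquad Z=\sum_{j\in J}w_j\one[\alpha_{i_j}\le t_j].
\]
The terms of $Z$ are independent and $\E Z=\varepsilon G$. The Chernoff bound gives $\Pr[Z\le\varepsilon G/2]\le e^{-\varepsilon G/8}$.

For $j\in J$ and $u\ne i_j$, let $F_{uj}$ be the event that $\alpha_u,\alpha_{i_j}\le t_j$ and that $u$ takes $j$ from a set of at least $n/2$ available items. Let $Z'=\sum_{u,j}w_j\one[F_{uj}]$. Then $V\ge Z-Z'$, unless more than $n/2$ agents arrive by time $1/4$. That exception has probability at most $e^{-n/8}$.

Condition on the arrival times and reveal the rows in order of arrival. By Lemma~\ref{lem:choice}, whatever happened earlier, $u$ takes $j$ from a set of at least $n/2$ items with probability at most $\pi_{uj}$. Hence
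\[
\E Z'\le\sum_jw_jt_j^2N_j=\varepsilon^2G .
\]

Now expand $Z'^2$ over pairs of events $F_{uj}$ and $F_{vl}$. Two different events with $u=v$ or with $j=l$ are disjoint. The remaining pairs are of three kinds.
\begin{itemize}
\item Identical events contribute at most $\E Z'$.
\item If $u,i_j,v,i_l$ are distinct, the pair has probability at most $t_j^2\pi_{uj}\cdot t_l^2\pi_{vl}$. These pairs contribute at most $\varepsilon^4G^2$.
\item If $u=i_l$, then $u$ determines $l$, and the events $F_{vl}$ are disjoint as $v$ varies. These pairs contribute at most $\E Z'$, and so do the pairs with $v=i_j$.
\end{itemize}
So $\E Z'^2\le\varepsilon^4G^2+3\varepsilon^2G$. Markov's inequality for $Z'^2$ gives
\[
\Pr[V<\varepsilon G/4]\le e^{-\varepsilon G/8}+16\varepsilon^2+48/G+e^{-n/8}.
\]
For $0<x\le G/4$, take $\varepsilon=4\max\{x,\sqrt G\}/G$. As $G\le n$, we obtain $\Pr[V<x]\lesssim1/G+x^2/G^2$. Therefore
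\[
\E\frac1{1+V}=\int_0^\infty\frac{\Pr[V<x]}{(1+x)^2}\,dx\lesssim\int_0^{G/4}\frac{1/G+x^2/G^2}{(1+x)^2}\,dx+\frac4G\lesssim\frac1G .\qedhere
\]
\end{proof}

{\bf Proof of the upper bound in Theorem~\ref{thm:smoothed} for $p=2$.}
Let $D=\|A\|_2\ge1$, so that $s=\sigma D$. Put
\[
K=\frac1{n\sigma^2}=\frac{D^2}b,\qquad\Lambda=1+L\min\{1,n\sigma\}.
\]
Then $\Phi_2=1+\min\{\sqrt{n/\Lambda},(K/L)^{2/3}\}$. We can take $q=2D^2/n$, so every good profile satisfies
\begin{equation}\label{eq:base2}
SW_\RP(B)\ge c\big(1+\min\{L,\ Ln\sigma,\ n\sigma D\sqrt L\}\big).
\end{equation}

{\bf Case 1:} $\sigma<n^{-0.9}$.

Here $(K/L)^{2/3}\ge\sqrt n$, so we need the bound $O(\sqrt{n/\Lambda})$. If $D\ge\sqrt L$, then \eqref{eq:base2} gives $SW_\RP(B)\ge c\Lambda$, and Lemma~\ref{lem:rp} with $H=1$ suffices.

If $D<\sqrt L$, then $\eta\le n^{-1/3}$. An entry $B_{ij}>2n^{-1/3}$ has $a_{ij}>n^{-1/3}$, and hence $B_{ij}\le2a_{ij}\le2n^{1/3}a_{ij}^2$. Such entries sum to at most $2Ln^{1/3}$. Apply Lemma~\ref{lem:rp} with $H=2n^{-1/3}$ to the rest of an optimal matching. The ratio is $O(Ln^{1/3})$, which is $O(\sqrt{n/\Lambda})$.

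\medskip
{\bf Case 2:} $\sigma\ge n^{-0.9}$.

Now \eqref{eq:base2} gives $SW_\RP(B)\ge cL$, and Lemma~\ref{lem:rp} gives the bound $O(\sqrt{n/\Lambda})$. It remains to prove the bound $O(1+(K/L)^{2/3})$. We have $b\ge n\sigma^2\ge4/n$, so all shifts are at least $b/2$. Let $w_{ij}=(a_{ij}-\theta_i)_+$. We divide the pairs $(i,j)$ into three classes, and bound the contribution of each class to an optimal matching of a good profile.

\emph{Small pairs} have $a_{ij}\le b/4$. By \eqref{eq:typical} they have $B_{ij}\le20L/n$, so they contribute $O(1)$ to the ratio.

\emph{Medium pairs} have $a_{ij}>b/4$ and $w_{ij}<2\eta$. They have $B_{ij}\le3\eta$, and there are at most $16D^2/b^2=16K/b$ of them. Their contribution $x$ to the ratio satisfies $x\lesssim K\eta/(bL)$ by counting, and $x^2\lesssim n\eta/L$ by Lemma~\ref{lem:rp}. Multiplying, and using $n\eta^2=16bL$, we get $x\lesssim(K/L)^{1/3}\le1+(K/L)^{2/3}$.

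\emph{Large pairs} have $w_{ij}\ge2\eta$. They satisfy $a_{ij}\ge b/2$ and $w_{ij}/2\le B_{ij}\le3w_{ij}/2$. Assume that there is at least one. Let $\{(i_j,j):j\in J\}$ be a matching of large pairs that maximizes $W=\sum_{j\in J}w_j$, where $w_j=w_{i_jj}$. This matching depends only on $A$ and $\sigma$, and large pairs contribute at most $3W/2$ to the optimum.

Take $G$ and $V$ from Lemma~\ref{lem:recip}. We have $\sum_{j\in J}w_j^2\le D^2$. Since $|J|\le4D^2/b^2$, we also have $\sum_{j\in J}N_j\lesssim D^2/b^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
W^3\le\Big(\sum_{j\in J}\frac{w_j}{N_j}\Big)\Big(\sum_{j\in J}w_j^2\Big)\Big(\sum_{j\in J}N_j\Big)\lesssim GK^2 .
\end{equation}
For good $B$ we have $SW_\RP(B)\ge\frac12\E[V\mid B]$ and $SW_\RP(B)\ge1$. By Jensen's inequality, $1/SW_\RP(B)\le3\,\E[1/(1+V)\mid B]$. Lemma~\ref{lem:recip}, the bound $SW_\RP(B)\ge cL$ and \eqref{eq:holder} now give
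\[
\E\left[\frac{W\,\one[B\text{ is good}]}{SW_\RP(B)}\right]\lesssim\frac W{\max\{G,L\}}\le\frac W{G^{1/3}L^{2/3}}\lesssim\left(\frac KL\right)^{2/3}.
\]
Adding the three contributions completes the proof of Theorem~\ref{thm:smoothed}. \qed

\section{Average-case Analysis}

We now let the rows be independent and uniform on $\Delta$. Write $B_{ij}=\xi_{ij}/S_i$, where the $\xi_{ij}$ are independent $\mathrm{Exp}(1)$ variables and $S_i=\sum_j\xi_{ij}$. The sums $S_i$ are independent of $B$. Scaling a row does not change an agent's preferences over lotteries, so we work with $\xi$ and normalize at the end.

Fix a constant $z\ge2$, and put $\varepsilon=e^{-z}$ and $t=L+z$. Let
\[
\xi_i^*=\max_j\xi_{ij},\qquad I=\{i:\xi_i^*>t\}.
\]
The agents belong to $I$ independently, each with probability at most $\varepsilon$. For an assignment $\varphi$ that covers $I$, define its \emph{loss} as $\ell(\varphi)=\sum_{i\in I}(\xi_i^*-\xi_{i\varphi(i)})$.

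The lower bound has two steps. First, a truthful or ordinal mechanism incurs a loss of order $\varepsilon n$. Second, when $\varepsilon$ is small, the agents outside $I$ cannot gain enough to make up for it.

\begin{lemma}\label{lem:loss}
The matching $\varphi$ drawn by a truthful or ordinal mechanism satisfies $\E\,\ell(\varphi)\ge c_0\varepsilon n$, where $c_0>0$ does not depend on $z$.
\end{lemma}

\begin{proof}
Let $\ell_i=\sum_lx_{il}(\xi_i^*-\xi_{il})$ be the expected loss of agent $i$ given $\xi$. Call her \emph{$j$-modest} if $\xi_{ij}\in[L+1,L+2]$ and all her other entries are at most $L$.

Suppose that $i$ is $j$-modest. Add $z$ to $\xi_{ij}$, keep everything else fixed, and let $x'_i$ be her new lottery. She now belongs to $I$, and her new expected loss is at least
\[
\sum_lx'_{il}(\xi_{ij}-\xi_{il})\ge\ell_i .
\]
For a truthful mechanism, this inequality says that her old type does not gain by reporting the new one. For an ordinal mechanism, $x_i'=x_i$. The translation multiplies the density of the row by $\varepsilon$, and its images for different $j$ are disjoint. Hence
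\[
\E\,\ell(\varphi)\ge\varepsilon\sum_j\E\sum_{i\text{ is $j$-modest}}\ell_i .
\]
A $j$-modest agent has $\ell_i\ge1-x_{ij}$, so the inner sum is at least $1$ whenever two agents are $j$-modest. The agents are $j$-modest independently, each with probability $(e^{-1}-e^{-2})(1-1/n)^{n-1}/n$. So at least two are $j$-modest with probability bounded below by an absolute constant.
\end{proof}

\begin{lemma}\label{lem:recover}
There is a random variable $Q=Q(\xi)$ with $\E Q\le C\varepsilon^{7/6}n+o(1)$, where $C$ does not depend on $z$, such that every perfect matching $\varphi$ satisfies
\[
SW_\OPT(\xi)-\sum_i\xi_{i\varphi(i)}\ge\tfrac19\ell(\varphi)-Q .
\]
\end{lemma}

\begin{proof}
Let the agents of $I$ choose their best remaining items in order of index. Call the resulting assignment $\varphi_0$, and let $T_0=\varphi_0(I)$. For a set $T$ of $|I|$ items, let $f(T)$ be the best value of a matching of the agents outside $I$ to the items outside $T$. Let $\ell_T$ be the least loss of an assignment of $I$ onto $T$.

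Extending $\varphi_0$ optimally shows that the left side of the claim is at least
\[
\ell(\varphi)-\ell(\varphi_0)+f(T_0)-f(\varphi(I)).
\]
We may therefore take
\[
Q=\ell(\varphi_0)+Q_1,\qquad Q_1=\max_T\big\{f(T)-f(T_0)-\tfrac89\ell_T\big\}.
\]

We first bound $\ell(\varphi_0)$. Let $U_i$ be the set of items taken by the members of $I$ with index below $i$. It is independent of row $i$, and $\E|U_i|\le\varepsilon n$. Agent $i$ lies in $I$ and misses her best item only if $\xi_{ij}>t$ for some $j\in U_i$. This has probability at most $\varepsilon^2$. Her contribution to $\ell(\varphi_0)$ is at most
\[
\sum_{j\in U_i}\one[\xi_{ij}>t]\Big(\xi_{ij}-t+\big(t-\max_{l\notin U_i}\xi_{il}\big)_+\Big).
\]
If $|U_i|\le n/2$, the last positive part has mean at most $z+\int_0^\infty\exp(-e^u/2)\,du\le z+1$. It is always at most $t$, and the event $|U_i|>n/2$ has exponentially small probability. Thus
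\[
\E\,\ell(\varphi_0)\le\varepsilon^2(z+2)n+o(1)\le C\varepsilon^{7/6}n+o(1).
\]

Next we bound $Q_1$. Condition on $I$ and on its rows, and write $\E'$ for the conditional expectation. The other entries are now independent exponentials conditioned to lie in $[0,t]$. Fix $T$ and let $m=|T\setminus T_0|$. Given also the columns outside $T\cup T_0$, the variables $f(T)$ and $f(T_0)$ are independent and identically distributed. Each is a maximum of sums that contain exactly $m$ of the entries not yet fixed. Two applications of Lemma~\ref{lem:bl} give $\E'\exp(\frac34(f(T)-f(T_0)))\le e^{9m}$. By Jensen's inequality,
\begin{equation}\label{eq:partition}
\E'Q_1\le\tfrac43\ln\sum_T\exp\big(9|T\setminus T_0|-\tfrac23\ell_T\big).
\end{equation}

For each $T$, fix an assignment $\psi$ of $I$ onto $T$ with loss $\ell_T$. Call $i\in I$ \emph{fixed} if $\psi(i)=\varphi_0(i)$. Otherwise call her \emph{near} if $\xi_{i\psi(i)}\ge L-z$, and \emph{far} if not. At least $|T\setminus T_0|$ agents are near or far. The set $T$ is determined by this classification, the item of each near agent, and the \emph{unordered} set of items of the far agents.

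A far agent loses at least $2z$, which gives a factor of at most $\varepsilon^{4/3}$ in \eqref{eq:partition}. Charge $\varepsilon^{1/6}$ of this factor to the agent and $\varepsilon^{7/6}$ to her item. The sum in \eqref{eq:partition} is then at most
\[
(1+\varepsilon^{7/6})^n\prod_{i\in I}\big(1+e^9\varepsilon^{1/6}+e^9\omega_i\big),\qquad\text{where}\quad
\omega_i=\sum_{\substack{j\ne\varphi_0(i)\\ \xi_{ij}\ge L-z}}e^{-\frac23(\xi_i^*-\xi_{ij})}.
\]
The best item of $i$ appears in $\omega_i$ only if she misses it under $\varphi_0$. Any other item $j$ appears only if an entry of her row other than $\xi_{ij}$ exceeds $t$. Hence
\[
\E\big[\omega_i\one[i\in I]\big]\le\varepsilon^2+\varepsilon n\int_{L-z}^\infty e^{-\frac23(t-x)}e^{-x}\,dx=\varepsilon^2+3\varepsilon^{4/3}.
\]
Using $\ln(1+x)\le x$ and $\E|I|\le\varepsilon n$ in \eqref{eq:partition}, we obtain $\E Q_1\le C\varepsilon^{7/6}n$.
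\end{proof}

The two lemmas give the lower bound of the next theorem. The upper bound is a direct computation.

\begin{theorem}\label{thm:average}
Let the valuations be independent and uniform on $\Delta$. There is an absolute constant $c>0$ such that, for all large $n$, every truthful mechanism and every ordinal mechanism $\M$ has
\[
r_{\mathrm{average}}(\M)\ge1+\frac c{\ln n}.
\]
Random priority has $r_{\mathrm{average}}(\RP)\le1+(1+o(1))/\ln n$.
\end{theorem}

\begin{proof}
Fix $z$ so large that $C\varepsilon^{1/6}\le c_0/18$. By Lemmas~\ref{lem:loss} and~\ref{lem:recover}, the matching of $\M$, evaluated in $\xi$, falls short of $SW_\OPT(\xi)$ by $\Omega(n)$ in expectation.

Replacing $\xi$ by $nB$ changes the value of any matching by at most $\sum_i|S_i-n|\max_jB_{ij}$. Let $\mathcal H_k$ be the $k$-th harmonic number. The maximum of $k$ independent $\mathrm{Exp}(1)$ variables has mean $\mathcal H_k$, so the independence of $S_i$ and $B$ gives
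\begin{equation}\label{eq:harm}
\E\max_{j\in T}B_{ij}=\mathcal H_{|T|}/n\qquad\text{for every fixed set }T .
\end{equation}
The expected change is therefore at most $\mathcal H_n\sqrt n=o(n)$. It follows that
\[
\E[SW_\OPT(B)-SW_\M(B)]=\Omega(1).
\]
Since $\Pr[B_{ij}>4L/n]=(1-4L/n)^{n-1}=O(n^{-4})$, we have $SW_\M(B)\le4L$ with probability $1-O(n^{-2})$. The exceptional event contributes $O(1/n)$ to the last expectation. Dividing by $4L$ proves the lower bound.

For random priority, the set available to an agent is independent of her row. By \eqref{eq:harm},
\[
\E[SW_\RP(B)]=\frac1n\sum_{k=1}^n\mathcal H_k\ge\mathcal H_n-1,\qquad\E[SW_\OPT(B)]\le\mathcal H_n .
\]
Fix $\delta\in(0,1/3)$. Apply Lemma~\ref{lem:transfer} to exponentials of mean $1/n$. For $|T|\ge\delta n$ it gives
\[
\Pr\Big[\max_{j\in T}B_{ij}\le(1-\delta)L/n\Big]\le e^{1-\delta n^\delta}.
\]
Now argue as in Lemma~\ref{lem:base}, using the first $\lceil(1-\delta)n\rceil$ positions and conditional failure probability $\delta$. With probability $1-O(n^{-3})$ we get $SW_\RP(B)\ge(1-2\delta)(1-\delta)L\ge(1-3\delta)L$. Hence
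\[
r_{\mathrm{average}}(\RP)-1\le\frac1{(1-3\delta)L}+O(n^{-2}).
\]
Since $\delta$ is arbitrary, the upper bound follows.
\end{proof}

\section{Conclusion and Discussion}

For unit-sum valuations, we determined the order of the best smoothed ratio of a truthful or ordinal mechanism, at every noise level and for two norms. We also determined the order of the best average-case loss under the uniform distribution. Random priority attains all of these bounds.

The results separate the two normalizations, although their worst-case ratios have the same order. Take the maximum norm and $n^{-1/2}<\sigma\le1$. For unit-range valuations, the proof in \citep{DGZ} shows that random priority has welfare $\Omega(\sigma n)$ with probability $1-O(1/n)$. Combined with the quadratic welfare bound of \citep{ASZ}, this gives a smoothed ratio of $O(\sigma^{-1/2})$. For unit-sum valuations, Theorem~\ref{thm:smoothed} gives the lower bound $\Omega(1/(\sigma\sqrt{\ln n}))$. At $\sigma=2/\sqrt n$ the two ratios are $O(n^{1/4})$ and $\Theta(\sqrt{n/\ln n})$.

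Several questions remain. We have not identified the leading constants, and a mechanism that uses cardinal information may improve on random priority by a constant factor. Our smoothed bounds concern Gaussian noise conditioned on the simplex, and other models, such as perturbing and then rescaling each row, need a separate analysis. Finally, the description of a perturbed row does not depend on the norm, so it may help to determine the ratio for the other $p$-norms.

\end{document}
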